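# Simultaneous Confidence Bands over the Observed Index Range in Single-Index Models: A Dimension Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence bands for the link function of a single-index model are justified on a fixed interval, but they are also drawn from the smallest to the largest estimated index. We determine their limiting coverage on this range. We treat the local linear estimator with the Epanechnikov kernel and bandwidth $h=n^{-\rho+o(1)}$, $1/5<\rho\le1/3$, any root-$n$ consistent index estimator, and errors that have four moments and are independent of the covariates. For $p\ge2$ uniform covariates on a cube, all with nonzero coefficients, the usual band has nominal limiting coverage if and only if $nh^p(\log n)^{(p-1)/2}\to\infty$. We find the exact limit at the threshold. The coverage tends to zero when $p\ge5$, and also for normal covariates. Using the exact variance of the smoother moves the threshold for sub-Gaussian errors, but does not change its polynomial order for Laplace or Student errors. Finally, we extend a trimmed band to the whole observed range with nominal limiting coverage and uniformly vanishing width.

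**Key words and phrases:** Curse of dimensionality, local linear smoother, Poisson approximation, simultaneous confidence band, single-index model, sparse design.

## 1. Introduction

A single-index model (SIM) reduces a regression on $p$ covariates to a smoothing problem in one variable. It takes the form
$$Y=\eta(\boldsymbol\beta_0^T\boldsymbol X)+\varepsilon,\tag{1.1}$$
with an unknown link $\eta$ and an unknown unit vector $\boldsymbol\beta_0\in\mathbb R^p$. Once $\boldsymbol\beta_0$ is estimated at the root-$n$ rate, one expects inference on $\eta$ not to depend on $p$.

Simultaneous confidence bands (SCBs) for kernel estimators go back to Bickel and Rosenblatt (1973). Li et al. (2014) constructed local linear SCBs for the link in (1.1). Gu and Yang (2015) obtained an oracle property and an SCB for any root-$n$ consistent index estimator. Cai, Jin, and Wang (2020) treated partially linear SIMs for longitudinal data. This theory concerns a fixed interval and relies on every smoothing window holding of order $nh$ observations.

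For practical use, Li et al. (2014, Section 2.4) offer two choices of interval: one between sample quantiles of the estimated index, and one from its minimum to its maximum. They adopt the second in their simulations, on the ground that local linear fitting corrects boundary effects. We ask whether the band keeps its level on this range.

The question matters for SIMs because projection thins out the ends of a design. If $\boldsymbol X$ is uniform on a cube and no coefficient is zero, an extreme index comes from a corner, and the last window holds about $nh^p$ observations. We show that, up to a logarithmic factor, the band is then valid exactly when $nh^p$ is large. This is the familiar bandwidth requirement for smoothing in $p$ dimensions.

Sparse designs have been studied mainly for estimation. Seifert and Gasser (1996) showed that nearly coincident design points give the local linear estimator infinite unconditional variance. The same configurations drive our Theorem 1. Hall et al. (1997) and Gaïffas (2005) found pointwise minimax rates at a zero of the design density, and Gaïffas (2009) gave uniform rates. Chai et al. (2026) analyzed local polynomials under a density that may vanish at its endpoints. Gaïffas (2007) gave a band with design-dependent width, for normal errors and a density bounded away from zero. In density estimation, Giné, Koltchinskii, and Sakhanenko (2004) showed that low-density regions can change the limit law of a weighted maximal deviation. To our knowledge, the limiting coverage of a regression band that runs through the sparse region has not been found before, even for a known index.

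Section 2 gives the coverage of the usual band and of its studentized version. Section 3 constructs a band that is valid on the whole observed range. Examples are in Section 4, remarks in Section 5, and proofs in the Appendix.

## 2. Estimation Procedure

### 2.1. The estimator and two bands

Let $U_i=\boldsymbol\beta_0^T\boldsymbol X_i$ and $\hat U_i=\hat{\boldsymbol\beta}^T\boldsymbol X_i$, and write $\hat I=[\min_i\hat U_i,\max_i\hat U_i]$. We use $K(t)=\frac34(1-t^2)_+$, for which $\nu_0=\int K^2=3/5$ and $\int (K')^2/\nu_0=5/2$. With $t_i=(\hat U_i-u)/h$ and $S_r=\sum_it_i^rK(t_i)$, the local linear estimator is
$$\hat\eta(u)=\sum_il_i(u)Y_i,\qquad l_i(u)=\frac{K(t_i)(S_2-t_iS_1)}{S_0S_2-S_1^2}.\tag{2.1}$$
For an interval of length $\ell$, the Bickel–Rosenblatt critical value at level $\alpha\in(0,1)$ is
$$z(\ell)=B+\frac1B\Big[\log\frac{\sqrt{5/2}}{2\pi}-\log\Big\{-\frac12\log(1-\alpha)\Big\}\Big],\qquad B=\{2\log(\ell/h)\}^{1/2}.$$
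We study the bands
$$\mathcal B_k:\quad\hat\eta(u)\pm z(|\hat I|)\,\hat\sigma\,s_k(u),\qquad u\in\hat I,\quad k=1,2,$$
where $s_1^2(u)=\nu_0/S_0$ and $s_2^2(u)=\sum_il_i^2(u)$. If a window holds fewer than two distinct $\hat U_i$, we take the band there to be the whole real line. Thus an undefined estimate never counts against coverage.

The band $\mathcal B_1$ has the plug-in variance of Li et al. (2014). We use the classical constants in $z$, which differ from those printed there. We also omit their pilot estimate of the bias, since the bandwidths below undersmooth.

### 2.2. Asymptotic properties

The dimension $p$ is fixed, and we impose the following conditions.

**C1.** The pairs $(\boldsymbol X_i,\varepsilon_i)$ are i.i.d., $\varepsilon$ is independent of $\boldsymbol X$, $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$, and $E\varepsilon^4<\infty$.

**C2.** The link $\eta$ has a bounded second derivative on $\mathbb R$.

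**C3.** The index $U=\boldsymbol\beta_0^T\boldsymbol X$ has a density $f$, and one of the following holds.

- **C3a.** $\boldsymbol X$ is bounded. The density has support $[a_1,a_2]$ and is positive and locally Lipschitz inside it, with $|f'(u)|\le Cf(u)/\Delta(u)$, where $\Delta(u)$ is the distance to the nearer endpoint. For some $d\ge2$ and $c_1,c_2>0$, we have $f(a_1+t)\sim c_1t^{d-1}$ and $f(a_2-t)\sim c_2t^{d-1}$ as $t\downarrow0$.
- **C3b.** $\boldsymbol X$ is normal with a nonsingular covariance matrix.

**C4.** $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2})$ and $\hat\sigma-\sigma=o_P(1/\log n)$.

**C5.** The bandwidth is nonrandom, and $h=n^{-\rho+o(1)}$ with $1/5<\rho\le1/3$.

The estimators in C4 may depend on the sample in any way. C5 includes the bandwidth orders in Theorems 2 and 4 of Li et al. (2014), and the order $n^{-1/3}$ used in their simulations.

Put $z_0=\{2\log(1/h)\}^{1/2}$. Under C3a, put
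$$\gamma=\frac1{d-1},\qquad N=(nh^d)^{-\gamma}.$$
When $N$ is large, it is the order of the number of disjoint windows whose expected count is at most one. Define the positive constant
$$\kappa_d=\sqrt{\frac52}\,\frac{\gamma\,\Gamma(2+\gamma)}{2^{2+\gamma}}\int_0^{\pi/4}\Big\{2+(2+\gamma)(\cos\phi-\sin\phi)-(1+\sin\phi)^{-2-\gamma}\Big\}\cos2\phi\,d\phi .$$

**Theorem 1.** *Suppose C1–C5 hold.*

*(a) Under C3a, if $N/z_0\to\tau\in[0,\infty)$, then*
$$P(\mathcal B_1\text{ covers }\eta\text{ on }\hat I)\longrightarrow(1-\alpha)\exp\Big\{-\tau\kappa_d\,(c_1^{-\gamma}+c_2^{-\gamma})\frac{E|\varepsilon_1-\varepsilon_2|}{\sigma}\Big\}.$$

*(b) Under C3a with $N/z_0\to\infty$, or under C3b, the coverage of $\mathcal B_1$ tends to zero. This remains true for any critical value of order $O_P(\sqrt{\log n})$.*

*In particular, under C3a the coverage tends to $1-\alpha$ if and only if $nh^d(\log n)^{(d-1)/2}\to\infty$.*

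The loss comes from windows that hold just two, nearly coincident, observations. The line through them has a slope with a Cauchy-type tail, so each of about $N$ sparse windows fails with probability of order $1/z_0$. This is also why the mean difference $E|\varepsilon_1-\varepsilon_2|$ enters the limit.

### 2.3. The studentized band

The band $\mathcal B_2$ widens wherever the fit is unstable, so one might expect it to remove the difficulty. Whether it does depends on the tails of the errors. Let
$$\sigma_+^2=\sup_{t\ne0}\frac{2\log Ee^{t\varepsilon}}{t^2},\qquad\sigma_-^2=\liminf_{x\to\infty}\frac{x^2}{-2\log P(|\varepsilon|>x)}.$$
Set $\theta=(\rho d-1)/\{\rho(d-1)\}$ under C3a, so that $N=h^{-\theta+o(1)}$ and $\theta<1$. Set $\theta=1$ under C3b.

**Theorem 2.** *Suppose C1–C5 hold.*

*(a) Under C3a, the coverage of $\mathcal B_2$ tends to $1-\alpha$ if $\theta<0$, or if $\sigma_+<\infty$ and $\theta\sigma_+^2<\sigma^2$.*

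*(b) If $\theta>0$ and $\theta\sigma_-^2>\sigma^2$, the coverage of $\mathcal B_2$ tends to zero. If $\theta>0$ and $\sigma_-=\infty$, this holds for any critical value of order $O_P(\sqrt{\log n})$.*

For Laplace or Student errors $\sigma_-=\infty$, so the threshold stays at $\rho d=1$. For a finite mixture of centered normal laws, $\sigma_+^2$ and $\sigma_-^2$ both equal the largest component variance, so the threshold is again sharp.

Li et al. (2014) also suggest declaring the link nonlinear when no straight line fits inside the band. This test inherits the failure.

**Corollary 1.** *Let $\eta$ be linear. Under the conditions of Theorem 1(b), the probability that $\mathcal B_1$ contains a straight line over $\hat I$ tends to zero. The same holds for $\mathcal B_2$ under the conditions of Theorem 2(b).*

## 3. A Valid Band on the Observed Range

Let $b_1$ and $b_2$ be the 5% and 95% sample quantiles of the $\hat U_i$. Outside $[b_1,b_2]$ we use the bandwidth
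$$H(u)=\sup\big\{H>0:\ H^4\,\#\{i:|\hat U_i-u|<H\}\le1\big\}.\tag{3.1}$$
This is the bias–variance balancing rule of Guerre (2000) and Gaïffas (2005). Define
$$\mathcal B_3:\quad\hat\eta(u)\pm z(b_2-b_1)\,\hat\sigma\,s_2(u),\qquad u\in\hat I,$$
where the weights (2.1) use bandwidth $h$ on $[b_1,b_2]$ and $H(u)$ elsewhere. The critical value is that of the trimmed band, and neither $d$ nor the error law needs to be known.

**Theorem 3.** *Under C1–C5, $P(\mathcal B_3\text{ covers }\eta\text{ on }\hat I)\to1-\alpha$, and the maximal width of $\mathcal B_3$ tends to zero in probability. Under C3a, its maximal width outside $[b_1,b_2]$ is $O_P(n^{-2/(4+d)}\sqrt{\log n})$.*

For twice differentiable functions, $n^{-2/(4+d)}$ is the pointwise minimax rate at a zero of order $d-1$ of the design density (Hall et al. (1997); Gaïffas (2005)). The extension attains it up to the factor $\sqrt{\log n}$, at no cost in limiting coverage.

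## 4. Examples

**Example 1.** Let $\boldsymbol X$ be uniform on $[0,1]^p$, $p\ge2$, with every $\beta_{0j}\neq0$. Near a corner the level sets of the index cut off simplices. Hence C3a holds with
$$d=p,\qquad c_1=c_2=\Big\{(p-1)!\prod_j|\beta_{0j}|\Big\}^{-1}.$$
The second simulation design of Li et al. (2014) has $p=3$ and $h\asymp n^{-1/3}$. Then $N\asymp1$, and $\mathcal B_1$ is valid, though only because of the logarithmic factor. With a fourth covariate and the same bandwidth, its coverage tends to zero. For $p\ge5$ this happens for every bandwidth in C5.

**Example 2.** Keep this design with $h\asymp n^{-1/3}$, so that $\theta=(p-3)/(p-1)$. The limiting coverage of $\mathcal B_2$ is as follows.

| Errors | Limit $1-\alpha$ | Limit $0$ |
|---|---|---|
| Normal | all $p\ge2$ | never |
| $\frac12N(0,1)+\frac12N(0,2)$ | $2\le p\le8$ | $p\ge10$ |
| Laplace, or Student $t_5$ | $p=2$ | $p\ge4$ |

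**Example 3.** Let $\boldsymbol X$ be normal and $\eta(u)=u^2$, as in the first simulation design of Li et al. (2014). The coverage of $\mathcal B_1$ tends to zero, even with normal errors, while that of $\mathcal B_3$ tends to $1-\alpha$.

## 5. Concluding Remarks

Local linear fitting corrects boundary bias, but the ends of an index range also lack data, and increasingly so as covariates are added. Under our conditions, the quantile interval of Li et al. (2014) is always safe, while the full range can require a wider bandwidth near its ends.

Our results are limits for a nonrandom bandwidth and one kernel. We have not studied finite samples, and Li et al. (2014) report coverage near the nominal level for $n\le300$. Theorem 2 does not decide the case $\theta\sigma_-^2\le\sigma^2\le\theta\sigma_+^2$, which includes normal errors with normal covariates, or the case $\theta=0$ with $\sigma_+=\infty$.

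## Appendix

### A.1. Notation

The positive constants $c$ and $C$ may change from line to line. "W.h.p." means with probability tending to one.

Put $\xi_n=n^{-1/2}\log^3n$. By C2–C4, w.h.p.
$$|\hat U_i-U_i|+|\eta(\hat U_i)-\eta(U_i)|\le\xi_n\quad\text{for all }i.$$
All events involving $\hat{\boldsymbol\beta}$ are tacitly intersected with this one. Since (2.1) reproduces linear functions,
$$\hat\eta(u)-\eta(u)=\sum_il_i(u)(\varepsilon_i+r_i),\qquad|r_i|\le C(h^2+\xi_n).\tag{A.1}$$
By C5, both $\xi_n/h$ and $\sqrt{nh}\,(h^2+\xi_n)$ are $O(n^{-c})$. We often use
$$S_0S_2-S_1^2=\sum_{i<j}w_{ij},\qquad w_{ij}=K(t_i)K(t_j)(t_i-t_j)^2.\tag{A.2}$$

Let $T_k=(\hat\eta-\eta)/(\sigma s_k)$, with $T_k=0$ where $\hat\eta$ is undefined. Then $\mathcal B_k$ covers if and only if $\sup_{\hat I}|T_k|\le z(|\hat I|)\hat\sigma/\sigma$. This threshold is $z_0\{1+o_P(1)\}$. It changes by $o_P(1/z_0)$ if we drop $\hat\sigma/\sigma$ or multiply the length by $1+o_P(1)$.

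With $F$ the distribution function of $U$, put
$$\lambda(u)=nhf(u),\qquad D(u)=n\min\{F(u),1-F(u)\},\qquad v(u)=D(u)/\lambda(u).$$
Under C3a, $v\asymp\Delta/h$ and $\lambda\asymp(v/N)^{d-1}$. Under C3b, $v\asymp1/\{h(1+|u|)\}$. In both cases
$$h|f'|/f\le C/v.\tag{A.3}$$

### A.2. Four lemmas

The first lemma handles the dependence of $\hat{\boldsymbol\beta}$ on the errors. Fix $x_1,\dots,x_m\in\mathbb R^{p+1}$. Let $\mathcal W$ consist of the vectors with entries
$$w_i=P_1(x_i)1_{E_1}(x_i)+P_2(x_i)1_{E_2}(x_i),$$
where each $P_r$ is a polynomial of degree at most three and each $E_r$ is an intersection of two half-spaces. If $x_i$ includes $\boldsymbol X_i$, every multiple of the weights (2.1) has this form, whatever the index estimate, location and bandwidth. We always apply the lemma conditionally on the covariates.

**Lemma 1.** *Let $0<\iota<1$ and $x>0$.*

*(a) Suppose $E|\varepsilon|^q<\infty$ with $q\ge4$, and let $\mathcal V=\{w\in\mathcal W:\|w\|\le\Lambda,\ \|w\|_\infty\le\zeta\}$. Then*
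$$P\Big(\sup_{\mathcal V}|w^T\boldsymbol\varepsilon|>C\zeta\sqrt m+\sigma x\Big)\le\exp\Big\{-\frac{x^2}{(2+\iota)\Lambda^2}\Big\}+C_{q,\iota}\,m\zeta^qx^{-q}.$$

*(b) If $\sigma_+<\infty$, then, with $C$ depending only on $p$,*
$$P\Big(\sup_{w\in\mathcal W,\|w\|\le1}|w^T\boldsymbol\varepsilon|>x\Big)\le C_\iota(m+1)^C\exp\Big\{-\frac{(1-\iota)^2x^2}{2\sigma_+^2}\Big\}.$$

**Proof.** (a) The subgraphs of the functions defining $\mathcal W$ are Boolean combinations of boundedly many polynomial inequalities of bounded degree. They therefore form a VC class. Symmetrization and the entropy bound for VC classes (van der Vaart and Wellner (1996, Corollary 2.2.8 and Theorem 2.6.7)), applied with the measure proportional to $\varepsilon_i^2$, give
$$E\sup_{\mathcal V}|w^T\boldsymbol\varepsilon|\le C\zeta E\|\boldsymbol\varepsilon\|\le C\zeta\sqrt m.$$
For independent centered elements $Z_i$ of a separable Banach space, Einmahl and Li (2008) proved that
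$$P\Big(\Big\|\sum Z_i\Big\|\ge2E\Big\|\sum Z_i\Big\|+t\Big)\le e^{-t^2/\{(2+\iota)\Lambda_0^2\}}+C_{q,\iota}\,t^{-q}\sum E\|Z_i\|^q.$$
Here $\Lambda_0^2$ is the supremum of $\sum E\varphi^2(Z_i)$ over the dual unit ball. Apply this to $Z_i=(w_i\varepsilon_i)_{w\in\mathcal V}$ with the supremum norm.

(b) Half-spaces cut out polynomially many subsets of $m$ points. Hence $\mathcal W$ lies in a union of $(m+1)^C$ subspaces of bounded dimension. Take an $\iota$-net of the unit sphere of each, and use the sub-Gaussian tail bound at every net point. ∎

The next three lemmas treat windows with many, moderately many, and few observations. Let $e_1,\dots,e_n$ be the errors arranged in increasing order of $U_i$. They are i.i.d. and independent of the covariates. Put $q_i=F^{-1}(i/n)$ and
$$Z_n(u)=\{\sigma^2\nu_0\lambda(u)\}^{-1/2}\sum_{i<n}K\{(q_i-u)/h\}e_i.$$

**Lemma 2.** *Let $I_n$ be nonrandom intervals with $|I_n|\asymp1$, on which $v\ge n^\delta$ and $\lambda\ge n^\delta v$ for some $\delta>0$. Then $\sup_{I_n}|T_k-Z_n|=O_P(n^{-c})$ for $k=1,2$, and*
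$$P\Big\{\sup_{I_n}|Z_n|\le z(|I_n|)+o(1/z_0)\Big\}\to1-\alpha.$$

**Proof.** Cut $I_n$ into cells of length between $h/2$ and $h$. By (A.3), $\lambda$ and $D$ vary by a factor $1+O(n^{-\delta})$ within $5h$ of a cell.

By Bernstein's inequality, w.h.p. $|nF(U_{(i)})-i|\le C(j\log n)^{1/2}$ whenever $j=\min(i,n-i)\ge n^\delta$. For $q_i$ within $4h$ of a cell, this gives
$$|U_{(i)}-q_i|/h\le C(D\log n)^{1/2}/\lambda=C(v\log n/\lambda)^{1/2}\le n^{-c}.$$
By monotonicity, only these $O(\lambda)$ observations enter the windows centered in the cell. Index them by rank. Riemann sums give $S_r/\lambda=\int t^rK+O(n^{-c})$ and $\lambda s_k^2=\nu_0+O(n^{-c})$. Therefore
$$l_i(u)/s_k(u)=\{\nu_0\lambda(u)\}^{-1/2}K\{(q_i-u)/h\}+O(n^{-c}\lambda^{-1/2}).$$

The vector of remainders lies in $\mathcal W$, with $x_i$ consisting of the covariate vector and $q_i$. Apply Lemma 1(a) with $q=4$, $\Lambda=Cn^{-c}$ and $x=n^{-c/2}$. On a given cell the remainders contribute $O(n^{-c/2})$, except with probability at most $\exp(-n^c/C)+C/\lambda$. These probabilities sum to $o(1)$, because
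$$\sum_{\rm cells}\lambda^{-1}\le n^{-\delta}\sum_{\rm cells}v^{-1}\le Cn^{-\delta}\int_{I_n}\frac{f}{\min(F,1-F)}\le Cn^{-\delta}\log n.$$
The $r_i$ in (A.1) contribute $O(n^{-c})$. This proves the first claim.

Under four moments, partial sums of length $j$ can be coupled with normal partial sums with error $o(j^{1/4})$ almost surely (Komlós, Major, and Tusnády (1976)). Apply this to the two halves of $(e_i)$, starting from the two ends. We obtain i.i.d. $N(0,\sigma^2)$ variables $e_i^*$. By summation by parts, replacing $e_i$ with $e_i^*$ changes $Z_n$ uniformly by
$$O_P(1)\sup_{I_n}D^{1/4}\lambda^{-1/2}=O_P(n^{-\delta/4}).$$

Write $e_i^*=\sigma\sqrt n\int_{q_{i-1}}^{q_i}\sqrt f\,dW$ for a Brownian motion $W$. The resulting process differs from
$$G(u)=(\nu_0h)^{-1/2}\int K\{(s-u)/h\}\,dW(s)$$
by a centered Gaussian process with variance $O(\lambda^{-2}+v^{-2})$. Both processes have Lipschitz constants $O_P(n^2)$. For $G$, this follows on integrating by parts, since $K'$ has bounded variation. A union bound on a grid of mesh $n^{-3}$ shows that the difference is uniformly $O_P(n^{-c})$.

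Finally, $G(h\,\cdot)$ is stationary, with compactly supported covariance $1-\frac54t^2+o(t^2)$. Its maximal absolute value $M$ over $[0,T]$ satisfies
$$P\Big[\sqrt{2\log T}\,\big(M-\sqrt{2\log T}\big)-\log\frac{\sqrt{5/2}}{2\pi}\le x\Big]\to\exp(-2e^{-x})$$
(Bickel and Rosenblatt (1973); Leadbetter, Lindgren, and Rootzén (1983, Chapters 8 and 11)). This gives the second claim. ∎

Under C3a, cut each half of the support into cells of length $h$, numbered $j=1,2,\dots$ from the endpoint. Extend the first cell outward by $\xi_n$. Put $\lambda_j=(j/N)^{d-1}$.

**Lemma 3.** *Suppose C3a holds, $E|\varepsilon|^q<\infty$ with $q\ge4$, and $0<\iota<1/10$. For large $n$ and all $j$,*
$$P\Big\{\sup_{{\rm cell}\ j}|T_k|>(1-\iota)z_0\Big\}\le Ce^{-c\lambda_j}+h^{\pi_k}+C\lambda_j^{1-q/2}z_0^{-q},$$
*where $\pi_1>0$ is a constant and $\pi_2=1-5\iota$.*

**Proof.** Cut the part of the support within $2h$ of the cell into intervals of length $h/10$. Each has expected count of order $\lambda_j$. Outside an event of probability $Ce^{-c\lambda_j}$, every count is within a factor two of its mean.

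Then $m\le C\lambda_j$ observations are involved, and (A.2) is at least $c\lambda_j^2$ throughout the cell. Hence $|l_i|\le C/\lambda_j$. Also $s_k\ge c\lambda_j^{-1/2}$, where for $k=2$ we use $\sum l_i=1$. The $r_i$ thus contribute $o(1)$ to $T_k$. Apply Lemma 1(a) with $\zeta=C\lambda_j^{-1/2}$ and $x=(1-2\iota)z_0$, taking $\Lambda=C$ for $k=1$ and $\Lambda=1$ for $k=2$. ∎

For the last lemma, put
$$\Psi(\lambda)=\sqrt{\frac52}\,\lambda^2e^{-2\lambda}\int_0^{\pi/4}\big\{2+2\lambda(\cos\phi-\sin\phi)-e^{-2\lambda\sin\phi}\big\}\cos2\phi\,d\phi.$$
This function is bounded, and it is positive for $\lambda>0$.

**Lemma 4.** *Let $A$ be a nonrandom union of at most two intervals, and let $A^+$ be its $3h$-neighborhood. Suppose $|A|\le hz_0^{1+o(1)}$ and $\sup_{A^+}\lambda\le z_0^{o(1)}$. Suppose also that either $|A|\le hz_0^{0.8}$, or $h|\lambda'|\le z_0^{-1/2}$ on $A^+$. Then, for each $y>0$,*
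$$P\Big(\sup_{A\cap\hat I}|T_1|\le yz_0\Big)=e^{-\mu_n/y}+o(1),\qquad\mu_n=\frac{E|\varepsilon_1-\varepsilon_2|}{\sigma z_0h}\int_A\Psi\{\lambda(u)\}\,du.$$

**Proof.** Write $z=z_0$, and measure positions in units of $h$, so that $x_i=U_i/h$. Since $P(U\in A^+)\to0$, the points in $A^+$ agree w.h.p. with a Poisson process of intensity $\lambda$, marked by independent errors.

*Step 1: typical configurations.* Let $V_{ij}=|\varepsilon_i-\varepsilon_j|/|x_i-x_j|$, and call a pair *steep* if $V_{ij}>z^{0.99}$. Per unit length, the expected number of pairs with $V_{ij}>t$ is at most $z^{o(1)}/t$. The expected number of couples of distinct such pairs within a bounded distance is at most $z^{o(1)}/t^2$. For pairs that share a point, this uses $E\varepsilon^2<\infty$.

First-moment bounds and the Poisson tail now show that, w.h.p., the following hold in $A^+$.

1. All $|\varepsilon_i|\le z^{0.26}$, all gaps exceed $z^{-2}$, and all $V_{ij}\le z^{1.01}$.
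2. No window holds more than $z^{0.001}$ points.
3. No third point is within $z^{-1/4}$ of a steep pair, and no two steep pairs are within distance 6.
4. No steep pair is within distance 4 of an endpoint of $A$, or contains the smallest or largest $U_i$.

For the last assertion, condition on the extreme observation. By item 1, a steep pair has gap at most $2z^{-0.73}$. Also by item 1, passing from $(U_i,\varepsilon_i)$ to $(\hat U_i,\varepsilon_i+r_i)$ changes all positions and slopes by $O(n^{-c})$.

*Step 2: reduction to isolated pairs.* We have
$$\sigma\sqrt{\nu_0}\,T_1=S_0^{1/2}\bar\varepsilon-S_1S_0^{-1/2}\bar V.$$
Here $\bar\varepsilon$ is the kernel-weighted mean of the $\varepsilon_i+r_i$, and $\bar V$ is the mean of their signed pairwise slopes with the weights $w_{ij}$ of (A.2). As $|S_1|\le S_0$, we get $T_1=o(z)$ unless the window holds a steep pair. If $|A|\le hz^{0.8}$, there is w.h.p. no steep pair and $\mu_n\to0$, so the lemma holds. From now on assume the bound on $\lambda'$.

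If the window holds a steep pair, labeled $\{1,2\}$, then
$$\sigma\sqrt{\nu_0}\,|T_1|=|S_1|S_0^{-1/2}\,\omega V_{12}+o(z),\qquad\omega=w_{12}\Big/\sum_{i<j}w_{ij}.$$
Let $S'=\sum_{j\ne1,2}K(t_j)$. By item 3, $\sum_{j\ne1,2}w_{1j}\ge cK(t_1)S'z^{-1/2}$. Hence $\omega\le Cz^{-0.96}/S'$, and $T_1=o(z)$ if $S'>z^{-1/2}$.

Suppose $S'\le z^{-1/2}$, and put $s=u/h-x_1$ and $\zeta=3z^{-1/2}$. All other points are then at distance at least $1-\zeta$ from the center of the window. Moreover
$$S_0=2K(s)+O(\zeta),\qquad S_1=-2sK(s)+O(\zeta).$$
The function $|S_1|S_0^{-1/2}$ is Hölder continuous of order $1/2$ on the cone $|S_1|\le S_0$. Therefore
$$\sigma|T_1|=\omega\,g(s)V_{12}+o(z),\qquad g(s)=\sqrt{5/2}\,|s|(1-s^2)_+^{1/2},$$
and $\omega=1$ if $S'=0$.

Let $L$ and $R$ be the distances from $x_1$ to the nearest points on its left and right, ignoring $x_2$. Put
$$\psi(L,R)=\sup\{g(s):1-L\le s\le R-1\},\qquad\sup\emptyset=0.$$
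This depends only on $\min(L,2)$ and $\min(R,2)$. Values $|s|\ge1-\zeta$, for which the pair may leave the window, have $g(s)V_{12}=o(z)$. By item 4, the restriction to $A\cap\hat I$ removes no window that holds only a steep pair. Hence, up to $o(z)$, $\sigma\sup_{A\cap\hat I}|T_1|$ lies between the two quantities
$$\max_{\text{steep pairs}}V_{12}\,\psi(L\pm\zeta,R\pm\zeta).\tag{A.4}$$

*Step 3: Poisson approximation.* Let $Q^\pm$ count the pairs with $x_1\in A$, $0<x_2-x_1\le1$, and $V_{12}\psi(L\pm\zeta,R\pm\zeta)>\sigma yz$. All such pairs are steep for large $n$. The last condition says that
$$x_2-x_1<|\varepsilon_1-\varepsilon_2|\,\psi(L\pm\zeta,R\pm\zeta)/(\sigma yz).$$

Compute $EQ^\pm$ by the Mecke formula. Freezing the intensity at $x_1$, dropping $\zeta$, and dropping the restriction $x_2-x_1\le1$ cost $z^{-3/2+o(1)}$ per unit length, and hence $o(1)$ in total. Thus
$$EQ^\pm=\frac{E|\varepsilon_1-\varepsilon_2|}{\sigma yzh}\int_A\lambda^2(u)\,E_{\lambda(u)}\psi(L,R)\,du+o(1),$$
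where under $E_\lambda$ the variables $L$ and $R$ are independent exponentials with rate $\lambda$.

For $0<\phi<\pi/4$, the set on which $g>\sqrt{5/2}\sin\phi\cos\phi$ consists of the two intervals $\pm(\sin\phi,\cos\phi)$. The interval $[1-L,R-1]$ meets a given one with probability $e^{-2\lambda}\{1+\lambda(\cos\phi-\sin\phi)\}$. It meets both with probability $e^{-2\lambda(1+\sin\phi)}$. Integrating over levels gives $\lambda^2E_\lambda\psi=\Psi(\lambda)$. So $EQ^\pm=\mu_n/y+o(1)$.

Split $Q^\pm$ according to the unit cell that contains $x_1$. The $z^{1+o(1)}$ summands have a bounded range of dependence. By Step 1, their means are at most $z^{-1+o(1)}$. Their second factorial moments and neighboring product moments are at most $z^{-2+o(1)}$. The Chen–Stein bound (Arratia, Goldstein, and Gordon (1989, Theorem 1)), applied to the indicators of nonzero summands, gives
$$P(Q^\pm=0)=e^{-\mu_n/y}+o(1).$$
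Since $e^{-\mu/y}$ is continuous in $y$ uniformly in $\mu\ge0$, the $o(z)$ error in (A.4) is harmless. ∎

### A.3. Proof of Theorem 1

(a) Fix a small $\delta>0$ and put $M_n=(\log z_0)^2$. We split the range into three parts.

*The center.* Let $I_n=\{u\in[a_1,a_2]:\Delta(u)\ge n^\delta h\}$. On it, $v\ge cn^\delta$ and $\lambda/v\asymp nh^dv^{d-2}\ge n^c$. For $d>2$ the last bound follows from $N=O(z_0)$, and for $d=2$ it follows from C5. So Lemma 2 applies. Also $I_n\subset\hat I$ w.h.p., and $|I_n|/|\hat I|\to1$ in probability. The coverage on $I_n$ therefore tends to $1-\alpha$.

*Cells with $j\le n^\delta+1$ and $\lambda_j>M_n$.* Sum the bound of Lemma 3 with $q=4$. The first terms sum to at most $CNe^{-cM_n/2}=o(1)$. The second terms sum to $O(n^\delta h^{\pi_1})=o(1)$ for small $\delta$. For the third terms, $\sum\lambda_j^{-1}\le C(N+1)$ if $d>2$, and $\sum\lambda_j^{-1}\le CN\log n=o(1)$ if $d=2$. They thus sum to $O(z_0^{-3})$. The band covers on all these cells w.h.p.

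*Cells with $\lambda_j\le M_n$.* Let $A$ be their union, so that $|A|\le CNM_n^\gamma h$. If $A$ is nonempty, then $\lambda\le CM_n$ on $A^+$. If $N\le z_0^{3/4}$, then $|A|\le hz_0^{0.8}$. Otherwise $h|\lambda'|\le z_0^{o(1)}/N\le z_0^{-1/2}$ on $A^+$. So Lemma 4 applies.

On the left part of $A$ we have $\lambda(a_1+hNx)=\{1+o(1)\}c_1x^{d-1}$ uniformly, and similarly on the right. Dominated convergence gives
$$\mu_n\to\tau\,\frac{E|\varepsilon_1-\varepsilon_2|}{\sigma}(c_1^{-\gamma}+c_2^{-\gamma})\,\gamma\int_0^\infty\lambda^{\gamma-1}\Psi(\lambda)\,d\lambda.$$
Evaluating the gamma integrals shows that $\gamma\int_0^\infty\lambda^{\gamma-1}\Psi(\lambda)\,d\lambda=\kappa_d$.

It remains to combine the first and third parts. W.h.p. $A^+$ holds at most $z_0^2$ observations. The counts $Q^\pm$ are then determined by the $U_i$ and by the first and last $z_0^2$ of the $e_i$. On $I_n$, the process $Z_n$ uses only those $e_i$ with $\min(i,n-i)\ge n^c$, so it is independent of these variables. The two limiting probabilities therefore multiply.

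(b) Choose $u_0$ in the left tail with $\lambda(u_0)=1$. Then $v(u_0)\asymp N$ under C3a, and $v(u_0)\asymp1/(h\sqrt{\log n})$ under C3b. In both cases $v(u_0)/z_0\to\infty$.

Let $A$ be centered at $u_0$, with $|A|/(hz_0)\to\infty$ sufficiently slowly. By (A.3), $\lambda\to1$ uniformly on $A^+$, and Lemma 4 applies with $\mu_n\to\infty$. Hence $\sup_{\hat I}|T_1|/z_0\to\infty$ in probability.

The final assertion follows by applying (a) and (b) along subsequences. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

(a) If $\theta<0$, then $\lambda_1\ge n^c$, and the third part in the proof of Theorem 1(a) is empty. The arguments for the first two parts apply to $T_2$ as well.

Now let $\theta\ge0$ and $\theta\sigma_+^2<\sigma^2$, and fix small $\delta,\iota>0$. On $\{\Delta\ge n^{-\delta}\}$ we have $v\ge cn^{-\delta}/h$ and $\lambda/v\asymp nh^2\Delta^{d-2}\ge n^c$. Lemma 2 gives limiting coverage $1-\alpha$ there.

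There are at most $h^{-\theta}n^{\gamma\delta+o(1)}$ cells with $\lambda_j\le n^\delta$. W.h.p. each has at most $Cn^\delta$ observations within distance $2h$. By the Cauchy–Schwarz inequality, the $r_i$ contribute $o(1)$ to $T_2$ on these cells. By Lemma 1(b), the probability that $|T_2|>(1-\iota)z_0$ on one of them is at most
$$n^{C\delta}\,h^{(1-6\iota)\sigma^2/\sigma_+^2-\theta}+o(1).$$
This tends to zero for small $\delta$ and $\iota$.

At most $Cn^{-\delta}/h$ cells remain, all with $\lambda_j>n^\delta$. Decrease $\iota$ so that $5\iota\rho<\delta$. The errors have all moments, so Lemma 3 with a large $q$ shows that the band covers on these cells w.h.p.

(b) Take $u_0$ as in the proof of Theorem 1(b). By (A.3), $\lambda\asymp1$ on an interval of length $chv(u_0)$, and $v(u_0)=h^{-\theta+o(1)}$. This interval has probability $o(1)$, so we may take its points to be Poisson.

Cut it into stretches of length $6h$. Independently, and with probability at least $c$, a stretch holds exactly two points, at distances in $[2.8h,2.9h]$ and $[3.1h,3.2h]$ from its left end. Let $i$ be the first of them. At $u=\hat U_i$ the fit interpolates the two points, so that
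$$\hat\eta(u)=Y_i,\qquad s_2(u)=1,\qquad T_2(u)=\varepsilon_i/\sigma+o(1).$$

W.h.p. there are $h^{-\theta+o(1)}$ such stretches, and they are selected by the design alone. For $0<s<\sigma_-$ and large $n$,
$$P(|\varepsilon|>\sigma yz_0)\ge h^{\sigma^2y^2/s^2}.$$
Hence $\sup_{\hat I}|T_2|>yz_0$ w.h.p. for every $y<\sqrt\theta\,\sigma_-/\sigma$. This proves both claims. ∎

For Corollary 1, apply Lemma 2 on a fixed interior interval. A line inside the band differs from the linear function $\eta$ by $O_P(z_0/\sqrt{nh})$ at two fixed points. It therefore differs from $\eta$ by $o_P(1)$ on all of $\hat I$.

On the other hand, the proofs above give w.h.p. a point $u\in\hat I$ with $|T_k(u)|>yz_0$ for some fixed $y>1$. At this point $s_k(u)\ge1/2$. For $k=1$, this holds because Step 2 of Lemma 4 forces $S_0\le2$. So $\eta(u)$ is at distance at least $cz_0$ from the band, and no such line exists. ∎

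### A.5. Proof of Theorem 3

W.h.p. $[b_1,b_2]$ lies between two nonrandom intervals that converge to the same interior interval. By Lemma 2 and its proof, the coverage on $[b_1,b_2]$ tends to $1-\alpha$, and the width there is $O_P(z_0/\sqrt{nh})$. It remains to bound the width elsewhere, and to show that there $|T_2|\le(1-\iota)z_0$ w.h.p., for some $\iota>0$.

By Bernstein's inequality on a grid of quantiles, w.h.p. every interval $J$ satisfies
$$\big|\#\{i:U_i\in J\}-nP(U\in J)\big|\le\tfrac12nP(U\in J)+C\log n.\tag{A.5}$$
By (3.1), the open window at $u$ holds at most $H^{-4}$ points, and the closed window holds at least $H^{-4}$. As $f$ is bounded, $H\ge cn^{-1/5}$. By the Cauchy–Schwarz inequality, the $r_i$ therefore contribute at most $CH^{-2}(H^2+\xi_n)\le C$ to $T_2$.

Put $H_*=n^{-1/(4+d)}$ under C3a and $H_*=(\log n)^{-1/2}$ under C3b. Let
$$H_0(u)=\min[\{nf(u)\}^{-1/5},H_*].$$

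*Regular windows.* Consider all $u\in\hat I$ under C3a, and those with $nf(u)\ge H_*^{-5}$ under C3b. Under C3a, a window of radius $r\asymp H_0$ has expected count of order $nr(\Delta+r)^{d-1}$. Under C3b, $f$ changes by a bounded factor over distances $O(H_*)$, so the expected count is of order $nrf$. In both cases (A.5) gives $H\asymp H_0$.

The function $H_0$ changes by a bounded factor over distances $O(H_0)$. We can thus cover the region by $n^{1/5+o(1)}$ nonrandom cells of length of order $H_0$, each involving $m\le CH_0^{-4}$ observations.

Every window contains two intervals of length $H/10$ that hold at least $cH_0^{-4}$ points each, and that are at least $H/10$ from each other and from the ends of the window. As in Lemma 3, (A.2) gives
$$|l_i|\le CH_0^4,\qquad s_2\asymp H_0^2.$$
By Lemma 1(a), with $\Lambda=1$, $\zeta=CH_0^2$ and $q=4$, the probability that $|T_2|>(1-\iota)z_0$ somewhere in the region is at most
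$$n^{1/5+o(1)}h^{1-5\iota}+C\sum_{\rm cells}H_0^4+o(1).$$
The first term vanishes for small $\iota$, since $\rho>1/5$. The second is $O(H_*^3\sqrt{\log n})=o(1)$. The width is $O_P(z_0H_*^2)$. This completes the proof under C3a.

*The extreme windows under C3b.* Put $\chi=\log\log n$. The expected number of $U_i$ with $nf(U_i)<2$ is $O(H_*)$, so w.h.p. $\hat I\subset\{nf\ge1\}$. On $\{1\le nf\le H_*^{-5}\}$ we have $|(\log f)'|\asymp1/H_*$. This set therefore consists of two intervals of length $O(H_*\chi)$. Consider the left one, with right endpoint $u_*$.

A window centered in it cannot reach $u_*+CH_*$ when $C$ is large. Otherwise it would have $H\ge CH_*$ and hold at least $cH_*^{-4}$ points, contrary to (3.1). So all these windows draw on the same $m\le CH_*^{-4}$ observations, and
$$cH_*\le H\le CH_*\chi.$$

Each closed window holds at least $c(H_*\chi)^{-4}$ points, which is of larger order than $\log n$. Since $F\le CH_*f$ here, (A.5) gives $nf(u+H)\ge cH_*^{-5}\chi^{-4}$. Near its right end, the window thus contains two intervals of length $cH_*$, at distance $cH_*$ from each other and from that end, with at least $c(H_*\chi)^{-4}$ points each. On these intervals $K(t_i)\ge c/\chi$, and between them $|t_i-t_j|\ge c/\chi$.

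Hence (A.2) is at least $cH_*^{-8}\chi^{-12}$. This gives
$$|l_i|\le CH_*^4\chi^{12},\qquad cH_*^2\le s_2\le CH_*^2\chi^{12}.$$
Lemma 1(a), with $\Lambda=1$ and $\zeta=CH_*^2\chi^{12}$, shows that $\sup|T_2|=O_P(\chi^{12})=o_P(z_0)$ over these windows. Their width is $O_P(z_0H_*^2\chi^{12})=o_P(1)$. The right tail is symmetric. ∎
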